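\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[1]{\langle{#1}\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Sharp Lower Bounds for Hybrid Riemannian Conjugate Gradient Methods on Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives lower bounds for all conjugate gradient methods whose parameter lies in the range covered by the convergence theorem of Sakai and Iiduka, with the exponential map as the retraction.
For any Wolfe constants and any large $\kappa$, we construct a three-dimensional manifold of nonnegative curvature, a strongly convex function with condition number at most $\kappa$, and a strong Wolfe line search such that every one of these methods needs $\Omega(\kappa/\log\kappa)$ iterations to halve the error.
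The parameters may be chosen at random or with full knowledge of the problem.
For Wolfe constants $c_1\le0.04$ and $c_2\ge0.9$, the same bound holds in $\real^3$, for a function whose Hessian is arbitrarily close to a constant matrix.
A restart rule that uses the problem constants attains this order on all complete manifolds of nonnegative curvature, whereas the two specific hybrids of Sakai and Iiduka can need $\Omega(\kappa)$ iterations.
\end{abstract}

\section{Introduction}
This paper concerns the worst-case speed of nonlinear conjugate gradient methods. The linear method of Hestenes and Stiefel \cite{hs} halves the error of a convex quadratic with condition number $\kappa$ in $O(\sqrt\kappa)$ iterations, while steepest descent can need $\Omega(\kappa)$. Nesterov's method \cite{nesterov} attains the order $\sqrt\kappa$ for all smooth strongly convex functions in Euclidean space. The theory of nonlinear conjugate gradient methods has mostly dealt with global convergence instead. Dai and Yuan \cite{dy1999} introduced a parameter $\beta_k^{\mathrm{DY}}$ that gives convergence under the Wolfe conditions. In \cite{dy2001}, they proved that convergence persists when the ratio $\beta_k/\beta_k^{\mathrm{DY}}$ stays in an interval $[-\sigma,1]$, and that it can fail outside this interval.

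Sato \cite{sato2016} carried the Dai-Yuan method over to Riemannian manifolds. Sakai and Iiduka \cite{si2020} did so for the whole interval under the strong Wolfe conditions. They also reported good numerical results for two truncations of the Hestenes-Stiefel parameter, called Hybrid1 and Hybrid2. Further hybrids are studied in \cite{si2021,sato2022}. The theorem of \cite{si2020} leaves the ratio free at every iteration, so it covers steepest descent, the Dai-Yuan method, and every way of damping or restarting the latter. One may therefore hope to strengthen it to an accelerated rate by choosing the ratio well.

The negative results in Euclidean space concern particular methods. Early examples are due to Nemirovski and Yudin \cite{ny}. Das Gupta, Freund, Sun, and Taylor \cite{dasgupta} computed examples on which the Fletcher-Reeves and Polak-Ribi\`ere-Polyak methods do no better than steepest descent. Closest to our question, Kuruzov, Dorofeev, and Gasnikov \cite{kuruzov} proved a lower bound of order $\kappa$ for exact minimization over the plane spanned by the gradient and the previous step. That choice of $\beta_k$ is greedy, and the bound does not extend to other choices. On manifolds, Hamilton and Moitra \cite{hm} and Criscitiello and Boumal \cite{cb} showed that negative curvature obstructs acceleration. Their arguments use exponential volume growth, which is absent when the curvature is nonnegative.

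In this paper, we determine how much can be gained by choosing the ratio. We use the exponential map and count the iterations needed to halve the error of a strongly convex function. As in \cite{si2020}, a guarantee must hold for all step sizes satisfying the strong Wolfe conditions with constants $c_1,c_2$.
\begin{itemize}
\item For all $0<c_1<c_2<1$ and large $\kappa$, one problem and one line search on a three-dimensional manifold with curvature in $[0,1]$ force $\Omega(\kappa/\log\kappa)$ iterations for every sequence of ratios in $[-\sigma,1]$ (Theorem \ref{thm:main}). On a manifold of the same kind, Hybrid1 and Hybrid2 need $\Omega(\kappa)$ iterations (Theorem \ref{thm:hybrid}).
\item For $c_1\le0.04$ and $c_2\ge0.9$, which includes the values used in the experiments of \cite{si2020}, the bound $\Omega(\kappa/\log\kappa)$ holds for a nearly quadratic function on $\real^3$ (Theorem \ref{thm:flat}).
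\item The logarithm cannot be removed from the bounds for arbitrary ratios (Theorem \ref{thm:upper}).
\end{itemize}
Our functions and line searches are fixed before the method is chosen. The lower bounds thus apply to randomized methods and to methods that know the whole problem.

Section \ref{sec:RCG} sets up the methods and normalizes their recursion. Section \ref{sec:main} proves the lower bounds on manifolds, and Section \ref{sec:flat} proves the one in Euclidean space. Section \ref{sec:upper} gives the matching upper bound. Section \ref{sec:conclude} lists the questions that remain.

\section{Hybrid Riemannian Conjugate Gradient Methods}\label{sec:RCG}
Let $M$ be a complete connected Riemannian manifold. We write $\mathcal F_\kappa(M)$ for the set of smooth functions $f:M\to\real$ such that, for some $\mu>0$,
\begin{align}\label{eq:class}
\mu\norm{v}^2\le\Hess f(v,v)\le\kappa\mu\norm{v}^2\qquad(v\in TM).
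\end{align}
Such a function has a unique minimizer $x^*$, and with the exponential map it satisfies the hypotheses of \cite[Theorem 3.2]{si2020}. With $g_k:=\grad f(x_k)$ and $\eta_0:=-g_0$, the iteration is
\begin{align*}
x_{k+1}=\exp_{x_k}(\alpha_k\eta_k),\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\mathcal T_k\eta_k,
\end{align*}
where $\mathcal T_k:=\mathrm D\exp_{x_k}(\alpha_k\eta_k)$. Since $\norm{\mathcal T_k\eta_k}=\norm{\eta_k}$, the scaling factor in the scaled vector transport of \cite{si2020} equals one. Put
\begin{align*}
\beta_k^{\mathrm{DY}}:=\frac{\norm{g_k}^2}{\ip{g_k,\mathcal T_{k-1}\eta_{k-1}}-\ip{g_{k-1},\eta_{k-1}}},\qquad
r_k:=\frac{\beta_k}{\beta_k^{\mathrm{DY}}},\qquad
\sigma:=\frac{1-c_2}{1+c_2},
\end{align*}
where $0<c_1<c_2<1$.

\begin{definition}[Hybrid method]
A hybrid method is any way of choosing $r_k\in[-\sigma,1]$ for $k\ge1$. Its halving time is the first $k$ with $f(x_k)-f(x^*)\le(f(x_0)-f(x^*))/2$.
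\end{definition}

Hybrid1 and Hybrid2 take for $r_k$ the point of $[0,1]$ and of $[-\sigma,1]$, respectively, that is nearest to the Hestenes-Stiefel ratio
\begin{align}\label{eq:HS}
r_k^{\mathrm{HS}}:=\ip{g_k,g_k-\mathcal T_{k-1}g_{k-1}}/\norm{g_k}^2 .
\end{align}

We normalize a descent direction $\eta_k$ by setting
\begin{align*}
p_k:=\frac{\eta_k}{|\ip{g_k,\eta_k}|},\qquad t_k:=\alpha_k|\ip{g_k,\eta_k}|,\qquad \phi_k(t):=f(\exp_{x_k}(tp_k)).
\end{align*}
Then $\phi_k'(0)=-1$. Let $\bar p_k:=\mathcal T_kp_k$ be the velocity of the geodesic at $x_{k+1}$, and let $l_{k+1}:=-\phi_k'(t_k)=-\ip{g_{k+1},\bar p_k}$. The strong Wolfe conditions become
\begin{align}\label{eq:Wolfe}
f(x_k)-f(x_{k+1})\ge c_1t_k,\qquad |l_{k+1}|\le c_2 .
\end{align}

\begin{definition}[Line search]
A strong Wolfe line search for $f$ is a map that assigns a step size satisfying \eqref{eq:Wolfe} to each point and each descent direction at that point.
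\end{definition}

The quantities $l_k$ and $\xi_k$ in the next lemma come from the convergence proofs in \cite{dy2001,si2020}.

\begin{lemma}\label{lem:rec}
Consider a hybrid method with a strong Wolfe line search. As long as $g_k\ne0$, the vector $\eta_k$ is a descent direction, and for $k\ge1$,
\begin{align}\label{eq:rec}
p_k=\xi_k\bar p_{k-1}-w_kg_k,\qquad
\xi_k:=\frac{r_k}{1+(r_k-1)l_k},\qquad
w_k:=\frac{1-\xi_kl_k}{\norm{g_k}^2}.
\end{align}
These coefficients satisfy
\begin{align}\label{eq:xi}
-1\le-\frac{1-c_2}{1+c_2-2l_k}\le\xi_k\le1,\qquad|\xi_k|\le\frac{|r_k|}{\sigma},\qquad 0<w_k\le\frac2{\norm{g_k}^2}.
\end{align}
Let $v\in T_{x_k}M$. If $\xi_k=1$, then
\begin{align}\label{eq:one}
\norm{p_k+v}^2=\norm{\bar p_{k-1}+v}^2+w_k(1+l_k-2\ip{g_k,v}).
\end{align}
If $\xi_k\ge-\nu$ with $\nu\ge0$, and $2\ip{g_k,v}\ge1+l_k$, then
\begin{align}\label{eq:ball}
\norm{p_k+v}\le\max\left\{\norm{\bar p_{k-1}+v},\ \sqrt{\norm v^2+\frac{1-2\ip{g_k,v}}{\norm{g_k}^2}}+\nu\norm{p_{k-1}}\right\}.
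\end{align}
For $k=0$, the square root in \eqref{eq:ball} equals $\norm{p_0+v}$.
\end{lemma}

\begin{proof}
We have $\eta_k=-g_k+r_k\norm{g_k}^2\bar p_{k-1}/(1-l_k)$, and hence
\begin{align*}
\ip{g_k,\eta_k}=-\norm{g_k}^2\,\frac{1+(r_k-1)l_k}{1-l_k}.
\end{align*}
Since $1+(r_k-1)l_k\ge1-(1+\sigma)c_2=\sigma$, this number is negative, and normalization gives \eqref{eq:rec}. The bounds \eqref{eq:xi} follow because $\xi_k$ increases with $r_k$. Expanding the square gives \eqref{eq:one}.

Let $\Pi$ be the orthogonal projection onto $g_k^\perp$. Then $p_k=\xi_k\Pi\bar p_{k-1}-g_k/\norm{g_k}^2$, so $\norm{p_k+v}$ is a convex function of $\xi_k$. The square root in \eqref{eq:ball} is the norm of $v-g_k/\norm{g_k}^2$. The two entries of the maximum therefore bound the values of this convex function at $1$ and at $-\nu$.
\end{proof}

Our examples are products of $\real$ with a surface. We write their points as $x=(s,z)$ and the directions as $p_k=(-P_k,Q_k)$, and we let $e:=\partial_s$. The field $e$ is parallel, so $\norm{\bar p_k+be}=\norm{p_k+be}$ for every constant $b$.

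\section{Lower Bounds on Manifolds of Nonnegative Curvature}\label{sec:main}
\subsection{Construction of the manifold and the objective function}
For $0<\tau<1$ and $y\ge0$, put
\begin{align*}
h:=\frac{1+y^2}{1+\tau y^2},\qquad m:=y(1+y^2)^{(\tau-1)/2},\qquad
\psi:=\frac\tau2y^2+\frac{1-\tau}2\log(1+y^2).
\end{align*}
Let $\Sigma$ be the plane with polar coordinates $(y,\theta)$ and metric $h^{-2}dy^2+m^2d\theta^2$. The metric is smooth at the pole, because $h$ and $m/y$ are smooth functions of $y^2$ with value $1$ there. The distance from the pole is
\begin{align*}
\rho=(1-\tau)\arctan y+\tau y,
\end{align*}
so $\Sigma$ is complete. For small $\tau$, it resembles a hemisphere continued by a slowly widening tube. Differentiation with respect to $\rho$ gives
\begin{align}\label{eq:geom}
y'=h,\qquad\psi'=y,\qquad m'=\frac my,\qquad-\frac{m''}m=\frac{1-\tau}{1+\tau y^2}.
\end{align}
The last expression is the Gaussian curvature. Thus $M:=\real\times\Sigma$ has sectional curvature in $[0,1]$.

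Let $\chi:=\int_0^yh^{-1/2}\,dy$. By \eqref{eq:geom},
\begin{align*}
B:=\Hess\psi=\psi''d\rho^2+\psi'mm'\,d\theta^2=d\chi^2+m^2d\theta^2 .
\end{align*}
We write $|Q|_B:=B(Q,Q)^{1/2}$ and call the resulting length of a curve its $B$-length. From $1\le h\le\min\{1/\tau,1+y^2\}$ we get $\rho\le\chi\le y$ and
\begin{align}\label{eq:B}
\norm Q\le|Q|_B\le\norm Q/\sqrt\tau,\qquad |Q|_B\le\norm Q+|d\psi(Q)|.
\end{align}
Moreover,
\begin{align}\label{eq:m}
m\le(1+y^2)^{\tau/2}\le(1+2\psi/\tau)^{\tau/2}.
\end{align}

Next, we define a small ripple on $\Sigma$. The constants
\begin{align*}
\nu:=\frac{1-c_2}{1-c_1}<1,\qquad\Gamma:=\frac4{1-\nu},\qquad
\lambda:=\frac{c_2-c_1}{64\Gamma},\qquad n:=\left\lceil\frac{32\pi}\lambda\right\rceil
\end{align*}
depend only on $c_1$ and $c_2$. Fix a smooth function $b_0$ that equals $0$ on $(-\infty,\lambda/16]$ and $1$ on $[\lambda/8,\infty)$, and set
\begin{align*}
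U:=\frac{b_0(\chi)}n\bigl(Z(n\theta)+Z(n\theta+n\chi)\bigr),\qquad Z(v):=2\sin v+\frac14\sin2v .
\end{align*}

\begin{lemma}\label{lem:land}
Every geodesic segment of $\Sigma$ that lies in $\{m\le2\}$ and has $B$-length at least $\lambda$ contains a point where $\partial_\theta U=1$. So does the circle $y=1$.
\end{lemma}

\begin{proof}
For $\chi\ge\lambda/8$, we have $\partial_\theta U=Z'(n\theta)+Z'(n\theta+n\chi)$, and the range of $Z'$ is $[-3/2,5/2]$. Suppose that one of the two arguments runs through a full period along a curve in this region. The sum is at least $1$ where the corresponding term equals $5/2$, and at most $1$ where that term equals $-3/2$. Hence it takes the value $1$. This applies to the circle $y=1$.

In the disc $\chi\le\lambda/8$, we have $y\le1$, $h\le2$, and $0\le\psi\le\rho^2\le(\lambda/8)^2$. The second derivative of $\psi$ along a unit-speed geodesic is at least $1$. Therefore, the part of the segment inside the disc is an arc of length at most $2\sqrt2\,\lambda/8$, and its $B$-length is at most $\lambda/2$.

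By the convexity of $\psi$, the rest of the segment splits into at most two arcs on which $\chi$ is monotone. The angle $\theta$, lifted to $\real$, is also monotone on each of them, since $m^2\dot\theta$ is constant along a geodesic. On one of these arcs, the increments satisfy
\begin{align*}
\lambda/4\le|\Delta\chi|+2|\Delta\theta|\le|\Delta(\theta+\chi)|+3|\Delta\theta| .
\end{align*}
So one of the two arguments changes by at least $n\lambda/16\ge2\pi$.
\end{proof}

Fix a smooth compactly supported $b_1:\real\to[0,1]$ that equals $1$ on $[-2,2]$. For $a,\omega\in(0,1]$, the objective function is
\begin{align}\label{eq:f}
f(s,z):=\frac a2u^2+\psi(z),\qquad u:=s+\omega\,b_1(as)\,U(z).
\end{align}
Its minimum value is $0$.

\begin{lemma}\label{lem:hess}
There is $\omega\in(0,1]$, depending only on $c_1$ and $c_2$, such that for all $a$ and $\tau$,
\begin{align}\label{eq:hess}
|\omega U|\le1,\qquad|\omega\,dU(Q)|\le\tfrac14|Q|_B,\qquad\tfrac12A\preceq\Hess f\preceq2A,
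\end{align}
where $A:=a\,ds^2+B$. In particular, $f\in\mathcal F_\kappa(M)$ for $\kappa=4/(a\tau)$.
\end{lemma}

\begin{proof}
We have $f=\frac a2s^2+\psi+\omega\Phi(as,\chi,\theta)$, where
\begin{align*}
\Phi(v,\chi,\theta):=v\,b_1(v)U+\tfrac12a\omega\,b_1(v)^2U^2 .
\end{align*}
As functions of $(v,\chi,\theta)$, both $U$ and $\Phi$ vanish for $\chi\le\lambda/16$. They are bounded, together with their first and second derivatives, uniformly in $a$, $\tau$, and $\omega$.

For $\chi\ge\lambda/16$, both $y$ and $m\ge y/\sqrt{1+y^2}$ are bounded below in terms of $\lambda$. By \eqref{eq:geom},
\begin{align*}
\Hess\chi=\frac{dh/dy}{2\sqrt h}\,d\chi^2+\frac{\sqrt h}y\,m^2d\theta^2,\qquad
\Hess\theta=-\frac2y\,d\rho\,d\theta .
\end{align*}
The first coefficient equals $(1-\tau)y(1+y^2)^{-1/2}(1+\tau y^2)^{-3/2}\in[0,1]$, and $\sqrt h/y\le\sqrt{1+y^2}/y$. Thus, in this region, the forms $d\chi^2$, $d\theta^2$, $\pm\Hess\chi$, and $\pm\Hess\theta$ are at most a constant times $B$, where the constant depends only on $\lambda$. Also, $d(as)^2\preceq A$ and $\Hess(as)=0$. The chain rule now gives \eqref{eq:hess} for small $\omega$. The last claim follows from \eqref{eq:B}.
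\end{proof}

We fix this $\omega$. The initial point $x_0=(s_0,z_0)$ is chosen so that
\begin{align*}
y(z_0)=1,\qquad\partial_\theta U(z_0)=1,\qquad u(x_0)=1/a .
\end{align*}
The line search returns a step from the interval
\begin{align*}
I_k:=\{t>0:\ c_1\le-\phi_k'(t)\le(c_1+c_2)/2\}.
\end{align*}
It takes the first step in $I_k$ for which $\partial_\theta U(z_{k+1})=1$, and $\min I_k$ if there is none. Since $\phi_k$ is convex, all steps in $I_k$ satisfy \eqref{eq:Wolfe}. By \eqref{eq:xi}, they give $\xi_{k+1}\ge-\nu$. We call $\{\exp_{x_k}(tp_k):0\le t\le\max I_k\}$ the $k$-th search arc.

\subsection{Lower bound analysis}
\begin{theorem}\label{thm:main}
Let $0<c_1<c_2<1$. There is $c>0$ with the following property. For every sufficiently large $\kappa$, there are a complete three-dimensional manifold $M$ with sectional curvature in $[0,1]$, a function $f\in\mathcal F_\kappa(M)$, an initial point, and a strong Wolfe line search such that every hybrid method has halving time at least $c\kappa/\log\kappa$.
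\end{theorem}

\begin{theorem}\label{thm:hybrid}
Let $0<c_1<c_2<1$. There are $c>0$ and a complete three-dimensional manifold $M$ with sectional curvature in $[0,1]$ with the following property. For every sufficiently large $\kappa$, there are $f\in\mathcal F_\kappa(M)$, an initial point, and a strong Wolfe line search such that Hybrid1 and Hybrid2 have halving time at least $c\kappa$.
\end{theorem}

Before the proofs, we describe their plan. The function $f$ has a valley of length $1/a$ in the direction $e$, and a long step must be nearly parallel to $e$. The line search stops only at points where the gradient is orthogonal to the Killing field
\begin{align*}
X:=\partial_\theta-\omega\partial_s .
\end{align*}
The inner product of a Killing field with the velocity of a geodesic is constant. Hence all search directions are orthogonal to $X$, whatever the $\beta_k$ are. While $\norm{\partial_\theta}=m$ is bounded, this keeps them at a definite angle from $e$. The range of $r_k$ is used to bound $\norm{p_k}$, which makes $I_k$ long enough for Lemma \ref{lem:land}. The logarithm is the price of keeping $m$ bounded.

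\begin{lemma}\label{lem:key}
Let $a\le\min\{\omega^2/4,1/250\}$ and $N\le\omega^2/(200a)$. Run a hybrid method on \eqref{eq:f}, and suppose that $m\le2$ on the search arcs with indices less than $N$. Then, for all $k\le N$,
\begin{align}\label{eq:inv}
\ip{p_k,X}=0,\qquad\omega|P_k|\le2\norm{Q_k},\qquad\norm{p_k+2e}\le\Gamma-2,\qquad au(x_k)\ge0.9 .
\end{align}
In particular, $\norm{p_k}\le\Gamma$ and $f(x_k)>f(x_0)/2$.
\end{lemma}

\begin{proof}
We have $f(x_0)\le1/(2a)+1$, while $au\ge0.9$ implies $f\ge0.405/a$. So the last assertion follows from \eqref{eq:inv}. The search arcs lie in $\{f\le f(x_0)\}$, where $|au|<2$ and $|as|<2$. On this set, $u=s+\omega U$, and
\begin{align}\label{eq:grad}
\ip{\grad f,e}=au,\qquad\ip{\grad f,X}=au\,\omega(\partial_\theta U-1).
\end{align}
The first relation in \eqref{eq:inv} says that $\ip{Q_k,\partial_\theta}=-\omega P_k$. It implies the second one, since $m(z_k)\le2$. For $k=0$, the relations follow from \eqref{eq:grad} and Lemma \ref{lem:rec}. Suppose that they hold up to some $k<N$.

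First, we show that $\partial_\theta U(z_{k+1})=1$. Let $(-P_k,Q)$ be the velocity at a point of the $k$-th search arc, so that $\norm Q=\norm{Q_k}$. There $|\phi_k'|\le1$ and
\begin{align*}
\phi_k'=au\,(-P_k+\omega\,dU(Q))+d\psi(Q).
\end{align*}
By \eqref{eq:hess}, $|d\psi(Q)|\le1+2\Gamma+\frac12|Q|_B$. Hence \eqref{eq:B} gives $|Q|_B\le2+6\Gamma\le8\Gamma$. Moreover, $aP_k^2\le\norm Q^2\le|Q|_B^2$, so that $\phi_k''\le4|Q|_B^2$. It follows that
\begin{align*}
\frac{c_2-c_1}2=\int_{I_k}\phi_k''\,dt\le32\Gamma\int_{I_k}|Q|_B\,dt .
\end{align*}
Thus $I_k$ parametrizes a geodesic segment of $\Sigma$ with $B$-length at least $\lambda$, and Lemma \ref{lem:land} applies.

Second, we bound $S:=|s_0-s_{k+1}|$. For $j\le k$, we have $\phi_j''\ge\frac12\norm{Q_j}^2$ and $\phi_j'(t_j)\le0$. Therefore,
\begin{align*}
f(x_j)-f(x_{j+1})\ge\frac14t_j^2\norm{Q_j}^2\ge\frac{\omega^2}{16}(s_j-s_{j+1})^2 .
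\end{align*}
On the other hand, $au(x_0)=1$ and the convexity of the square give
\begin{align*}
f(x_0)-f(x_{k+1})\le u(x_0)-u(x_{k+1})+\psi(z_0)\le S+3 .
\end{align*}
By the Cauchy-Schwarz inequality, $S^2\le16N\omega^{-2}(S+3)$. Hence $S\le16N\omega^{-2}+3\le0.08/a+3$, and $au(x_{k+1})\ge1-a(S+2)\ge0.9$.

Finally, \eqref{eq:grad} shows that $\ip{g_{k+1},X}=0$ and $\ip{g_{k+1},2e}>1$. Since $X$ is a Killing field, $\ip{\bar p_k,X}=0$. So $\ip{p_{k+1},X}=0$ by \eqref{eq:rec}. Inequality \eqref{eq:ball} with $v=2e$ yields
\begin{align*}
\norm{p_{k+1}+2e}\le\max\{\Gamma-2,\ 2+\nu\Gamma\}=\Gamma-2,
\end{align*}
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\tau:=1/\log\kappa$ and $a:=4/(\kappa\tau)$. On $\{f\le f(x_0)\}$, we have $\psi\le1/a$. By \eqref{eq:m},
\begin{align*}
m\le(1+\kappa/2)^{\tau/2}\le\kappa^{\tau/2}=\exp(1/2)<2
\end{align*}
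on this set. By Lemma \ref{lem:key}, the halving time exceeds $\omega^2/(200a)=\omega^2\kappa/(800\log\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hybrid}]
We show that a value of $\tau$ independent of $\kappa$ keeps the search arcs in $\{m\le2\}$. With $a:=4/(\kappa\tau)$, Lemma \ref{lem:key} then gives the bound $\omega^2\tau\kappa/800$. We argue by induction on the index $k\le\omega^2/(200a)$ of the arc, so \eqref{eq:inv} is available up to index $k$.

If $j\le k$ and $|P_j|\ge c_1/4$, then $\norm{Q_j}\ge\omega c_1/8$. Since $\max I_j\le2/\norm{Q_j}^2$, the $j$-th search arc then has length at most $D:=128\Gamma/(\omega c_1)^2$.

We claim that there is $\rho_*>D+3$, depending only on $c_1$ and $c_2$, such that
\begin{align}\label{eq:far}
\rho(z_k)\ge\rho_*\quad\Longrightarrow\quad|P_k|\le c_1/2 .
\end{align}
Suppose that $\rho(z_k)\ge\rho_*$; in particular, $k\ge1$. We have $\tau y\ge\rho-2$. By \eqref{eq:hess}, the radial component of $g_k$ is at least $y-\frac12\sqrt h\ge y/4$. Hence $\norm{g_k}\ge(\rho_*-2)/(4\tau)$. Moreover, \eqref{eq:rec} gives
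\begin{align*}
|P_k|\le|\xi_k||P_{k-1}|+4/\norm{g_k}^2 .
\end{align*}
If $|P_{k-1}|\le c_1/4$, this proves \eqref{eq:far} for large $\rho_*$.

Otherwise, the last step has length at most $D$. Let $\mathcal P$ be parallel transport along it. The Hessian bound gives
\begin{align*}
\norm{g_k-\mathcal Pg_{k-1}}\le\frac{2D}\tau\le\frac{8D}{\rho_*-2}\norm{g_k}.
\end{align*}
By \eqref{eq:geom}, the curvature along this step is at most $(\rho_*-D-2)^{-2}$. The Jacobi equation therefore shows that $\norm{\mathcal T_{k-1}-\mathcal P}\to0$ as $\rho_*\to\infty$, uniformly in $a$ and $\tau$. By \eqref{eq:HS}, $r_k^{\mathrm{HS}}\to0$ uniformly as well. Both methods satisfy $|\xi_k|\le|r_k|/\sigma\le|r_k^{\mathrm{HS}}|/\sigma$, and $|P_{k-1}|\le\Gamma$. This proves \eqref{eq:far}.

Now let $F:=f-\frac a2s^2$, which satisfies $|F-\psi|\le3$ on $\{f\le f(x_0)\}$. We add to the induction hypothesis that
\begin{align*}
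F\le F_*:=(\rho_*+D)^2/(2\tau)+3
\end{align*}
on the search arcs; this holds at $x_0$. If $|P_k|\le c_1/2$, the derivative of $F$ along the $k$-th arc is $\phi_k'+asP_k\le0$. If $|P_k|>c_1/2$, then by \eqref{eq:far} the arc lies in $\{\rho\le\rho_*+D\}$, and we use $\psi\le\rho^2/(2\tau)$. In both cases, $F\le F_*$ on the arc. By \eqref{eq:m},
\begin{align*}
m\le\left(1+\frac{(\rho_*+D)^2}{\tau^2}+\frac{12}\tau\right)^{\tau/2}
\end{align*}
there. The right-hand side tends to $1$ as $\tau\to0$, and we fix $\tau$ so that it is at most $2$.
\end{proof}

\section{A Lower Bound in Euclidean Space}\label{sec:flat}
\subsection{Construction of the objective function}
For vectors in the plane, let $z\wedge v:=z_1v_2-z_2v_1$.

\begin{lemma}\label{lem:plane}
There are $K>0$ and a smooth function $V:\real^2\to\real$, vanishing near $0$ and with bounded Hessian, such that every segment of length $K$ contains a point $z$ with $\norm z\ge1$ and $z\wedge\nabla V(z)\le-\norm z$.
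\end{lemma}

\begin{proof}
Let $v_1,v_2,v_3$ be unit vectors at angles of $120^\circ$, and let $a_j(z):=(z\wedge v_j)/\norm z$. Take a smooth $1$-periodic function $H$ with $H'\le1$ and $\min H'=-20$. Put $V:=\sum_ja_j(z)H(\ip{v_j,z})$ for $\norm z\ge1$, and cut it off smoothly inside the unit disc. Its Hessian is bounded, and for $\norm z\ge1$,
\begin{align*}
z\wedge\nabla V\le\norm z\sum_ja_j^2H'(\ip{v_j,z})+3\max|H| .
\end{align*}
A segment of length $K:=2R+4$ contains a piece of length $2$ in $\{\norm z\ge R\}$. Every unit vector $d$ satisfies $|\ip{d,v_j}|\ge1/2$ for at least two indices, and $|d\wedge v_j|\ge1/2$ for at least two indices. Hence there is $j$ such that $\ip{v_j,z}$ runs through a full period on the piece and $|a_j|\ge1/2$ at one of its ends. For large $R$, we have $a_j^2\ge1/5$ on the whole piece. At a point where $H'(\ip{v_j,z})=-20$, the sum above is at most $-4+2$. It remains to take $R\ge3\max|H|$.
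\end{proof}

Given $0<\epsilon\le10^{-3}$, choose $\omega\in(0,1/3]$ with $\omega\norm{\nabla^2V}\le\epsilon$. In this section, we put
\begin{gather*}
a:=\frac2\kappa,\qquad\Lambda:=\frac{200\log\kappa}{K\omega},\qquad q:=\frac1{400K\sqrt\Lambda},\\
f(s,z):=\frac a2s^2+\psi(z),\qquad\psi(z):=\frac12\norm z^2+\omega\Lambda V(z/\sqrt\Lambda).
\end{gather*}
Then $\norm{\nabla^2\psi-I}\le\epsilon$ and $\norm{\nabla\psi(z)-z}\le\epsilon\norm z$. We start from $s_0=1/a$ and $\norm{z_0}=20$, so that $\psi(z_0)\le201$. Call $z$ \emph{good} if
\begin{align}\label{eq:good}
\norm z\ge\sqrt\Lambda,\qquad z\wedge\nabla\psi(z)\le-\omega\sqrt\Lambda\norm z .
\end{align}
By Lemma \ref{lem:plane}, every segment of length $K\sqrt\Lambda$ contains a good point.

The line search takes an \emph{accurate} step, with $l_{k+1}\in[-0.01,0]$, if $\norm{Q_k}\le q/10$. Otherwise, it takes an \emph{overshooting} step, with $l_{k+1}\in[-0.9,-0.89]$. Within the prescribed range, it takes the first step for which $z_{k+1}$ is good, and the smallest step if there is none. Since $\phi_k''$ is within a factor $1\pm\epsilon$ of the constant $aP_k^2+\norm{Q_k}^2$,
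\begin{align}\label{eq:dec}
f(x_k)-f(x_{k+1})\ge t_k\left(1-\frac{1+\epsilon}{1-\epsilon}\cdot\frac{1-l_{k+1}}2\right).
\end{align}
This is at least $0.49t_k$ for an accurate step and at least $0.04t_k$ for an overshooting step. So \eqref{eq:Wolfe} holds when $c_1\le0.04$ and $c_2\ge0.9$.

\subsection{Lower bound analysis}
\begin{theorem}\label{thm:flat}
Let $0<c_1\le0.04$, $0.9\le c_2<1$, and $0<\epsilon\le10^{-3}$. There is $c>0$, depending only on $\epsilon$, with the following property. For every sufficiently large $\kappa$, there are $f\in\mathcal F_\kappa(\real^3)$ with
\begin{align*}
(1-\epsilon)A\preceq\nabla^2f\preceq(1+\epsilon)A,\qquad A:=\mathrm{diag}(2/\kappa,1,1),
\end{align*}
an initial point, and a strong Wolfe line search such that every hybrid method has halving time at least $c\kappa/\log\kappa$.
\end{theorem}

The plan is to keep $P_k$ below $0.47$. Then the progress of an accurate step along the valley is paid for by a decrease of $\psi$, while an overshooting step makes progress $O(\Lambda)$ only. Overshooting steps preserve the bound on $P_k$. When the direction is close to the valley, $P_k$ may creep upward. At good points, however, each such increase forces a much larger increase of the angular momentum $z_k\wedge Q_k$, which is bounded.

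\begin{proof}[Proof of Theorem \ref{thm:flat}]
Let $\kappa$ be so large that $q\le0.001$, $\sqrt\Lambda\ge3000$, and $402a\le0.001$. Put $\gamma_k:=as_k=\ip{g_k,e}$ and $\zeta_k:=\nabla\psi(z_k)$. Call $k$ \emph{critical} if $P_k\ge0.1$ and $\norm{Q_k}\le q$. A \emph{block} is a maximal set of consecutive critical indices. We prove the following statements by induction for $k\le c\kappa/\log\kappa$.
\begin{enumerate}
\item[(a)] $|\gamma_k-1|\le0.001$.
\item[(b)] $\norm{p_k+0.501e}\le0.53$.
\item[(c)] $\norm{p_k+0.06e}\le0.4$ if $k$ is not critical or is the first index of a block.
\item[(d)] $P_k\le0.47$.
\end{enumerate}
Statement (a) gives $f(x_k)\ge0.499/a>f(x_0)/2$, which proves the theorem. The four statements hold for $k=0$, by Lemma \ref{lem:rec} and $\norm{p_0}\le0.06$. Suppose that they hold up to $k$. Then $-0.03\le P_k\le0.47$ and $\norm{p_k}\le0.48$. We write $\xi,w,l,\gamma,\zeta$ for the quantities with index $k+1$.

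\emph{Proof of (a).} Let $S:=\sum_{j\le k}t_j\max\{P_j,0\}$ and $\Delta:=f(x_0)-f(x_{k+1})$. Then $s_0-s_{k+1}\le S$, and hence $\Delta\le S+201$. By \eqref{eq:dec}, an accurate step has $t_jP_j\le0.96(f(x_j)-f(x_{j+1}))$. An overshooting step has $t_j\le2/\norm{Q_j}^2\le200/q^2$. Therefore,
\begin{align*}
S\le0.96(S+201)+100(k+1)/q^2 .
\end{align*}
So $S\le C(k+1)\log\kappa$, where $C$ depends only on $\epsilon$. For small $c$, this gives $\gamma\ge1-aS\ge0.999$. Also, $f(x_{k+1})\le f(x_0)$ gives $\gamma^2\le1+402a$.

\emph{Proof of (b).} Since $l\le0$, we have $\xi\ge-\sigma\ge-1/19$. Note that $\norm{p_k}/19<0.026$. Inequality \eqref{eq:ball} with $v=0.501e$ gives the bound $\max\{0.53,0.501+0.026\}$.

\emph{Good points are reached.} We claim that $z_{k+1}$ is good if $\norm{Q_k}\le q$. The identity $\ip{g_k,p_k}=-1$ gives $\ip{\zeta_k,Q_k}=\gamma_kP_k-1\le-1/2$. From $\psi(z_k)\le f(x_0)$ we get $\norm{\zeta_k}^2\le2/a$. Hence $\norm{Q_k}^2\ge a/8\ge aP_k^2/2$, and $\phi_k''\le4\norm{Q_k}^2$. The prescribed range of $l$ has length $0.01$. So the admissible points $z_{k+1}$ fill a segment of length at least $1/(400\norm{Q_k})\ge K\sqrt\Lambda$, which proves the claim. In this situation,
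\begin{align}\label{eq:small}
\norm{p_{k+1}-\xi p_k}=w\norm{g_{k+1}}\le2/\norm\zeta\le0.001 .
\end{align}

\emph{Proof of (c) and (d).} The inequality in (c) implies (d). We distinguish three cases.

Suppose that $k$ is not critical and the step overshoots. By (b),
\begin{align*}
0.53\norm{g_{k+1}}\ge\ip{g_{k+1},p_k+0.501e}\ge0.89+0.5,
\end{align*}
so $\norm{g_{k+1}}^2\ge6.8$. Since $1+l\le0.11$, we may use \eqref{eq:ball} with $v=0.06e$. It gives
\begin{align*}
\norm{p_{k+1}+0.06e}\le\max\left\{0.4,\ \sqrt{0.0036+0.881/6.8}+0.026\right\}=0.4 .
\end{align*}

Suppose next that $k$ is not critical and the step is accurate, or that $k$ is critical and $P_{k+1}<0.1$. Then (b) and \eqref{eq:small} give $|P_{k+1}|\le0.101$ and $\norm{Q_{k+1}}\le0.002$. Again $\norm{p_{k+1}+0.06e}\le0.4$.

In the remaining case, $k$ is critical and $P_{k+1}\ge0.1$. By \eqref{eq:small}, we have $\xi P_k\ge0.099$, $0<\xi\le1$, and $P_{k+1}\le0.471$. The formula $Q_{k+1}=\xi Q_k-w\zeta$ shows that the component orthogonal to $\zeta$ does not grow. For the component along $\zeta$, we have
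\begin{align}\label{eq:along}
\ip{\zeta,Q_k}=\gamma P_k-l\ge0.099-l,\qquad|\ip{\zeta,Q_{k+1}}|=1-\gamma P_{k+1}\le0.91 .
\end{align}
Hence $\norm{Q_{k+1}}\le\norm{Q_k}$ after an overshooting step, and $\norm{Q_{k+1}}\le10\norm{Q_k}$ after an accurate step. Either way, $k+1$ is critical, and only (d) has to be checked.

Put $J_k:=z_k\wedge Q_k$ and $Y_k:=\arsinh J_k$. Since $z_{k+1}\wedge Q_k=J_k$, it follows from \eqref{eq:good} that
\begin{align*}
J_{k+1}\ge\xi J_k+b,\qquad b:=w\omega\sqrt\Lambda\norm{z_{k+1}}\le3\omega\le1 .
\end{align*}
We have $|J_k|\le q\norm{z_{k+1}}$, and \eqref{eq:along} gives $0.099\le1.001q\norm{z_{k+1}}$. Thus $2+|J_k|\le25q\norm{z_{k+1}}$. Now $\arsinh(\xi J)\ge\arsinh J+\log\xi$ for all real $J$, and the derivative of $\arsinh$ at $J$ is at least $1/(1+|J|)$. Therefore,
\begin{align*}
Y_{k+1}-Y_k\ge\log\xi+\frac b{2+|J_k|}\ge\log\xi+16K\omega\Lambda w .
\end{align*}
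On the other hand, $P_{k+1}=\xi P_k+w\gamma$ gives
\begin{align*}
\log P_{k+1}-\log P_k\le\log\xi+11w .
\end{align*}
Since $K\omega\Lambda\ge1$ and $\log\xi\le0$, the quantity $\log P_j-Y_j/(K\omega\Lambda)$ does not increase along a block. In a block, $|J_j|\le\norm{z_j}\le\sqrt\kappa$, so $|Y_j|\le\log\kappa$. At the first index of the block, (c) gives $P_j\le0.46$. We conclude that
\begin{align*}
P_{k+1}\le0.46\exp\left(\frac{2\log\kappa}{K\omega\Lambda}\right)=0.46\exp(0.01)<0.47,
\end{align*}
and the induction is complete.
\end{proof}

\section{A Hybrid Method That Attains the Lower Bound}\label{sec:upper}
This section shows that the order in Theorems \ref{thm:main} and \ref{thm:flat} is exact. Let $f$ satisfy \eqref{eq:class}, and put
\begin{align*}
\delta_k:=f(x_k)-f(x^*),\qquad\Theta:=\frac{1-c_2}{200}\,\mu\delta_0\log\kappa .
\end{align*}
At iteration $k\ge1$, let $j<k$ be the last restart, where $0$ counts as a restart. We restart, that is, set $r_k=0$, if
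\begin{align}\label{eq:rule}
\norm{g_k}^2\ge(k-j)\Theta\qquad\text{or}\qquad k-j\ge\sqrt\kappa .
\end{align}
Otherwise, we set $r_k=1$. The rule uses $\mu$, $\kappa$, and $\delta_0$, as the methods in the lower bounds are allowed to do.

We need the following form of the hinge comparison theorem.

\begin{theorem}[Toponogov; see {\cite[Theorem 2.2]{ce}}]\label{thm:top}
Let $M$ be complete with nonnegative sectional curvature. If $v\in T_xM$ and $\norm v=\mathrm{dist}(x,\exp_xv)$, then $\mathrm{dist}(\exp_xv,\exp_xv')\le\norm{v-v'}$ for all $v'\in T_xM$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $M$ be complete with nonnegative sectional curvature, let $\kappa\ge2$, and let $f\in\mathcal F_\kappa(M)$. For every initial point and every strong Wolfe line search, the hybrid method \eqref{eq:rule} has halving time at most $C\kappa/\log\kappa$, where $C$ depends only on $c_1$ and $c_2$.
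\end{theorem}

The proof shows that Dai-Yuan steps which make little progress must produce a large gradient, and a restart converts this gradient into a large decrease. The weighted sum of gradient inequalities below follows an idea of Nemirovski and Yudin \cite{ny}, which Karimi and Vavasis \cite{kv} applied to conjugate gradient methods.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose that $\delta_N>\delta_0/2$. Let $j<k<N$ be consecutive restarts; we call $[j,k]$ a cycle of length $k-j$.

Assume first that the first test in \eqref{eq:rule} holds at $k$. Since $\phi_k''\le\kappa\mu/\norm{g_k}^2$, conditions \eqref{eq:Wolfe} give
\begin{align*}
\delta_k-\delta_{k+1}\ge\frac{c_1(1-c_2)\norm{g_k}^2}{\kappa\mu}\ge\frac{c_1(1-c_2)(k-j)\Theta}{\kappa\mu}.
\end{align*}
So the total length of such cycles is at most $100\kappa/(c_1(1-c_2)^2\log\kappa)$.

Every other cycle has length at least $\sqrt\kappa$. Put $W:=\sum_{i=j}^{k-1}w_i$, where $w_j=1/\norm{g_j}^2$. For $j<i<k$, we have $\xi_i=1$ and $w_i\ge(1-c_2)/((i-j)\Theta)$. Hence
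\begin{align}\label{eq:W}
W\ge\frac{(1-c_2)\log\sqrt\kappa}\Theta=\frac{100}{\mu\delta_0}.
\end{align}
Identity \eqref{eq:one} with $v=0$ gives $\norm{p_i}^2\le2W$ for $j\le i<k$.

Choose $v_i\in T_{x_i}M$ of minimal norm with $\exp_{x_i}v_i=x^*$. By \eqref{eq:class}, $-\ip{g_i,v_i}\ge\delta_i$ and $\norm{v_i}^2\le2\delta_0/\mu$. Theorem \ref{thm:top} gives $\norm{v_{i+1}}\le\norm{v_i-t_ip_i}$ and $\norm{v_i}\le\norm{v_{i+1}+t_i\bar p_i}$. Squaring and adding these inequalities, we obtain
\begin{align*}
\ip{\bar p_i,v_{i+1}}\ge\ip{p_i,v_i}-t_i\norm{p_i}^2 .
\end{align*}
Together with \eqref{eq:rec} and $c_1t_i\le\delta_i-\delta_{i+1}$, this yields
\begin{align*}
\ip{p_{k-1},v_{k-1}}\ge\sum_{i=j}^{k-1}w_i\delta_i-\sum_{i=j}^{k-2}t_i\norm{p_i}^2\ge\frac{W\delta_0}2-\frac{2W(\delta_j-\delta_k)}{c_1}.
\end{align*}
By \eqref{eq:W}, the left-hand side is at most $2\sqrt{W\delta_0/\mu}\le W\delta_0/5$. Hence $\delta_j-\delta_k\ge0.15c_1\delta_0$, and there are at most $4/c_1$ cycles of this kind. Each of them, and the stretch from the last restart before $N$ to $N$, has length at most $\sqrt\kappa+1$. Altogether,
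\begin{align*}
N\le\frac{100\kappa}{c_1(1-c_2)^2\log\kappa}+\left(\frac4{c_1}+1\right)(\sqrt\kappa+1),
\end{align*}
which proves the theorem.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclude}
We determined the best halving time that a hybrid method with the exponential map can guarantee under the strong Wolfe conditions. Over strongly convex functions on complete manifolds of nonnegative curvature, it is $\Theta(\kappa/\log\kappa)$ for all Wolfe constants. In $\real^3$, it has the same order when $c_1\le0.04$ and $c_2\ge0.9$. Thus no choice of the ratio turns the theorem of \cite{si2020} into an accelerated rate. On the former class, Hybrid1 and Hybrid2 miss the optimal order by at least a logarithmic factor.

Our lower bounds rely on the freedom that the Wolfe conditions leave to the line search. They do not address exact line search or methods that choose their own step sizes. We also have not settled the strongly convex Euclidean case for small $c_2$, the case of dimension two, or the case of exactly quadratic functions.

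\end{document}
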